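\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\subw}{\mathsf{subw}}
\newcommand{\osubw}{\omega\text{-}\mathsf{subw}}
\newcommand{\OUT}{\mathsf{OUT}}
\newcommand{\ED}{\mathsf{ED}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\atoms}{\mathsf{atoms}}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Beating the Submodular Width of Every Cyclic Boolean Query}
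\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which Boolean conjunctive queries can be answered polynomially faster than their submodular width suggests? Every fixed query $Q$ can be answered in time $\tilde O(N^{\subw(Q)})$ on databases of size $N$. The $\omega$-submodular width of Abo Khamis, Hu and Suciu lowers this exponent for some queries by means of fast matrix multiplication. For other queries it gains nothing, even if $\omega=2$.

We prove that the exponent can be lowered for \emph{every} cyclic query: for each cyclic Boolean conjunctive query $Q$ there are $\eps>0$ and a deterministic algorithm with runtime $O(N^{\subw(Q)-\eps})$. More generally, for each conjunctive query of free-connex submodular width $w>1$ and each $\eta>0$, there is $\eps>0$ such that all $\OUT$ answers can be listed in time $O(N^{w-\eps}+N^{\eta}\cdot\OUT)$. The saving $\eps$ depends on the query and is very small.

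The proof uses the Dilworth truncation of a polymatroid to show that the most expensive bags of an optimal plan can be taken to be Cartesian products. It then evaluates whole subtrees of such bags algebraically, without writing down the messages between them.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the time needed to evaluate a \emph{conjunctive query}
\begin{align}
Q(F)\ \text{:-}\ \bigwedge_{R(X)\in\atoms(Q)}R(X). \label{eq:cq}
\end{align}
Each $X$ is a subset of a set $\V$ of variables, and $F\subseteq\V$ is the set of free variables. The answers are the projections to $F$ of the assignments that satisfy all atoms. The query is \emph{Boolean} if $F=\emptyset$ and \emph{full} if $F=\V$. We work in data complexity: $Q$ is fixed, $N$ is the number of input tuples, and $\OUT$ is the number of answers.

\subsection{Background}

\subsubsection{Combinatorial Algorithms}
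Acyclic Boolean queries take linear time~\cite{Yan81}. For cyclic queries, the general-purpose algorithms split the data by degrees and choose a tree decomposition for each part. The exponent of this method is Marx's \emph{submodular width} $\subw(Q)$~\cite{Marx13}. The PANDA algorithm attains time $\tilde O(N^{\subw(Q)}+\OUT)$~\cite{PANDA}, where $\tilde O$ hides polylogarithmic factors. For several families of queries this exponent is conditionally optimal among combinatorial algorithms~\cite{FKZ23}.

\subsubsection{Algebraic Algorithms}
Matrix multiplication gives better exponents for triangles and short cycles~\cite{AYZ97,YZ04}. Abo Khamis, Hu and Suciu~\cite{AHS25} unified algorithms of this kind. They defined the \emph{$\omega$-submodular width} $\osubw(Q)\le\subw(Q)$, where $\omega$ is the matrix multiplication exponent, and gave a matching algorithm for every Boolean query. They left open how to treat full queries, and which queries with projections benefit from matrix multiplication.

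Even for Boolean queries, the inequality $\osubw(Q)\le\subw(Q)$ need not be strict. It is an equality for the Loomis--Whitney queries on at least four variables, whatever the value of $\omega$ (Appendix~\ref{app:lw}). Long cycles also resist the known methods. For odd $k$, the exponent $\frac{\omega(k+1)}{2\omega+k-1}$ for the $k$-cycle~\cite{YZ04,DVV19} is below the submodular width only if $\omega<\frac{2k}{k-1}$. The bound $\omega\le 9/4$~\cite{OAI26} gives this only for $k<9$.

Recent algebraic algorithms have broken other barriers, including those for selected entries of thin matrix products~\cite{AV26,ANV27} and for hypercliques~\cite{Fis26,ALPPW26,CIMY26}. They speed up particular sums of products whose inputs and outputs are much smaller than the sum. A general query plan presents a further difficulty. The messages between its bags may themselves have $N^{\subw(Q)}$ tuples, and then no faster routine for a single bag improves the plan.

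\subsection{Our Contributions}
We show that the submodular width is not the optimal exponent of any cyclic Boolean query.

\begin{theorem}\label{thm:boolean}
For every cyclic Boolean conjunctive query $Q$, there are $\eps>0$ and a deterministic algorithm that answers $Q$ in time $O(N^{\subw(Q)-\eps})$.
\end{theorem}

Cyclic queries have submodular width above $1$ (Proposition~\ref{prop:cyclic}). Hence Theorem~\ref{thm:boolean} is the Boolean case of the next theorem, in which $\subw$ is the free-connex submodular width (Section~\ref{sec:prelims}).

\begin{theorem}\label{thm:main}
Let $Q$ be a conjunctive query with $\subw(Q)>1$, and let $\eta>0$. There are $\eps>0$ and a deterministic algorithm that lists the answers to $Q$ in time $O(N^{\subw(Q)-\eps}+N^{\eta}\cdot\OUT)$.
\end{theorem}

So for every such query, full or not, the bound $N^{\subw(Q)}+\OUT$ can be improved polynomially whenever the output is polynomially smaller than $N^{\subw(Q)}$. In this sense all of them benefit from algebraic methods. Table~\ref{tab:results} compares the bounds.

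\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Query} & \textbf{Prior general bound} & \textbf{This paper}\\\hline\hline
Boolean, cyclic, $\osubw(Q)=w$ & $\tilde O(N^{w})$~\cite{PANDA,AHS25} & $O(N^{w-\eps})$\\\hline
Boolean, $\osubw(Q)<w$ & $N^{\osubw(Q)+o(1)}$~\cite{AHS25} & no further gain claimed\\\hline
Any free variables, $w>1$ & $\tilde O(N^{w}+\OUT)$~\cite{PANDA} & $O(N^{w-\eps}+N^\eta\cdot\OUT)$\\\hline
\end{tabular}
\caption{Here $w=\subw(Q)$, the constant $\eta>0$ is arbitrary, and $\eps>0$ depends on $Q$ and $\eta$.}
\label{tab:results}
\end{table}

The proof has three main components.
\begin{itemize}[leftmargin=*]
\item \emph{A structure theorem for the submodular width} (Theorem~\ref{thm:split}). If $w=\subw(Q)>1$, then every edge-dominated polymatroid has a tree decomposition of width at most $w$ in which each bag of value exactly $w$ consists of two independent parts of smaller value.
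\item \emph{Counting for lookup programs} (Theorem~\ref{thm:programs}). Consider a constant number of table lookups that rewrite an $L$-bit string in place, each ignoring a constant fraction of the bits. We count the accepted inputs in time $2^{(1-\eps)L}$, although all $2^L$ strings may occur at every intermediate stage.
\item \emph{Sparse-by-dense matrix multiplication} (Theorem~\ref{thm:sparse}). As a tool, we multiply an $n\times n$ matrix with $n^{1+\beta}$ nonzeros by $n^{\beta'}$ vectors polynomially faster than the naive method, for any fixed $\beta,\beta'>0$.
\end{itemize}
Our results are unconditional, but they are qualitative. The savings are tiny, and we do not compute them.

\subsection{Paper Outline}
Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:split} proves the structure theorem. Sections~\ref{sec:sparse} and~\ref{sec:programs} give the two algebraic algorithms and do not refer to queries. Section~\ref{sec:algo} proves Theorem~\ref{thm:main}. Related work and open problems are in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

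\section{Overview}
\label{sec:overview}
Let $w=\subw(Q)>1$. Degree partitioning reduces the input to parts that are each described by a polymatroid $h$. For every set $S$ of variables with $h(S)<w$, we get a table of at most about $N^{h(S)}$ tuples. Only the \emph{tight} bags, those with $h(B)=w$, are too expensive. This raises three questions.

\subsection{Q1: What does a tight bag look like?}
Subtract a small number $\tau$ from the value of every nonempty set, and repair the result to a polymatroid. The repair is the classical Dilworth truncation. Its effect is that a set loses $c\tau$, where $c$ is the largest number of independent parts into which it can be divided. Every hyperedge now has value at most $1-\tau$, so some tree decomposition has width at most $w-w\tau$. A tight bag of this decomposition must have lost at least $w\tau$. Hence it has at least two independent parts, and its tuples lie in a product of two tables that we can afford to store.

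\subsection{Q2: What if the messages are as large as the bags?}
\begin{example}\label{ex:layers}
Take variables $Z_{j,i}$ for $0\le j\le r$ and $i\in\{1,2,3,4\}$, where $r\ge3$. For each $j\ge1$, divide $\{1,2,3,4\}$ into two pairs, cycling through the three ways to do so. For each pair $\{i,i'\}$ of layer $j$, add an atom over $Z_{j-1,i},Z_{j-1,i'},Z_{j,i},Z_{j,i'}$. Consecutive layers form the bags of a path decomposition, and each bag is the product of two atoms. If every relation is the graph of a permutation of $[\sqrt N]^2$, then every bag has $N^2$ tuples, and so does every message.
\end{example}

In the example, a tuple of one bag determines the tuple of the next through two table lookups, each of which touches only half of the information. The structure theorem makes the general case look the same. We encode a tuple of a tight bag by $L\approx w\log N$ bits. A short program then walks through a subtree of tight bags, re-encodes the tuple as it goes, and checks all constraints. Every step leaves a constant fraction of the bits unread.

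\subsection{Q3: How can we run a program on $2^L$ inputs in less than $2^L$ time?}
View the steps as $2^L\times2^L$ matrices $G_1,\dots,G_t$. If two consecutive steps ignore many of the \emph{same} bits, they can be merged into one. Between $G_j$ and $G_{j+1}$ we insert the sum of all elements of a group of $2^\kappa$ permutations. Each non-identity element moves many bits ignored by $G_j$ to positions ignored by $G_{j+1}$.

Expanding the product gives the desired term and a number of error terms. In every error term two steps merge, so it can be computed by induction on $t$. The unexpanded product is cheap for another reason: each inserted sum factors through the set of orbits, of which there are only $2^{L-\kappa}$. On orbits, a step becomes a sparse matrix applied to many vectors at once. The naive cost of this product is still $2^L$, and Theorem~\ref{thm:sparse} supplies the saving.

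\section{Preliminaries}
\label{sec:prelims}
We write $[n]=\{1,\dots,n\}$, and logarithms are binary. The model is the word RAM with words of logarithmic length. Size parameters are assumed to exceed suitable constants.

\subsection{Hypergraphs and Tree Decompositions}
The hypergraph of the query~\eqref{eq:cq} is $(\V,\E)$, where $\E$ consists of the variable sets of the atoms. We assume that the hyperedges are nonempty and cover $\V$, and we put $k=|\V|$. \emph{Cyclic} means not $\alpha$-acyclic.

A \emph{tree decomposition} $(T,\chi)$ assigns a \emph{bag} $\chi(u)\subseteq\V$ to each node $u$ of a tree $T$. Every hyperedge must lie in a bag, and the nodes whose bags contain a given variable must be connected. The \emph{separator} of a tree edge is the intersection of its two bags. The decomposition is \emph{free-connex} if $F$ is the union of the bags of a nonempty connected subtree $T_F$. This is no restriction for full queries, nor for Boolean queries, where we can attach an empty bag.

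\subsection{The Submodular Width}
A \emph{polymatroid} is a monotone function $h:2^\V\to\mathbb R_{\ge0}$ with $h(\emptyset)=0$ that is \emph{submodular}: $h(X\cup Y)+h(X\cap Y)\le h(X)+h(Y)$. It is \emph{edge-dominated} if $h(X)\le1$ for all $X\in\E$. These functions form a compact set $\Gamma\cap\ED$. We write $h(X|Z)=h(X\cup Z)-h(Z)$. The submodular width is
\begin{align}
\subw(Q)=\max_{h\in\Gamma\cap\ED}\ \ \min_{(T,\chi)\text{ free-connex}}\ \ \max_{u\in T}\ h(\chi(u)). \label{eq:subw}
\end{align}
The following fact is standard.

\begin{proposition}\label{prop:cyclic}
If $Q$ is cyclic, then $\subw(Q)>1$.
\end{proposition}
\begin{proof}
Join two variables if they share a hyperedge. By~\cite{BFMY83}, this graph has a clique $K$ contained in no hyperedge, or a chordless cycle of length at least $4$. In the first case, $h(S)=|S\cap K|/(|K|-1)$ is edge-dominated, and every decomposition has a bag containing $K$. In the second case, cut the cycle into three disjoint nonempty paths, and let $h(S)$ be half the number of paths that meet $S$. A hyperedge contains at most two vertices of the cycle, so $h$ is edge-dominated. The paths are pairwise adjacent, so by the Helly property of subtrees some bag meets all three.
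\end{proof}

\subsection{Degrees in a Relation}
Let $R$ be a table over $X$ and let $Z\subseteq X$. We write $x_Z$ and $\pi_ZR$ for projections of a tuple and of the table. The \emph{degree} $\deg_R(X|Z)$ is the largest number of tuples of $R$ with the same projection to $Z$. In particular, $\deg_R(X|\emptyset)=|R|$.

\section{The Structure of Tight Bags}
\label{sec:split}

\begin{theorem}[Tight bags split]\label{thm:split}
Let $w=\subw(Q)>1$ and $h\in\Gamma\cap\ED$. There is a free-connex tree decomposition in which every bag $B$ either has $h(B)<w$, or has a partition $B=X\sqcup Y$ with
\[
h(B)=h(X)+h(Y)=w,\qquad h(X)>0,\qquad h(Y)>0 .
\]
\end{theorem}

\begin{example}
The 4-cycle has $w=3/2$. Let $h(S)=\min(|S|,3)/2$. The decomposition with a single bag has width $w$, but its bag does not split. The decompositions with two bags of three variables satisfy the theorem. So the theorem does not hold for every decomposition of width $w$.
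\end{example}

We use the following classical fact; see~\cite[Chapter~48]{Sch03}. Let $f$ be a real submodular function on the subsets of a finite set. Its \emph{Dilworth truncation}
\[
\hat f(S)=\min\Bigl\{\sum_{i=1}^c f(S_i)\ \Bigm|\ S_1,\dots,S_c\text{ is a partition of $S$ into nonempty sets}\Bigr\},\qquad \hat f(\emptyset)=0,
\]
is submodular.

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $\V_+$ be the set of variables $v$ with $h(\{v\})>0$. Then $h(S)=h(S\cap\V_+)$ for all $S$. Choose $\tau\in(0,1)$ so small that $\tau\le h(\{v\})$ for all $v\in\V_+$, and no sum of at most $k$ values of $h$ lies in $(w,w+k\tau]$. Let $f=h-\tau$ on the subsets of $\V_+$, and put $g(S)=\hat f(S\cap\V_+)$.

The function $g$ is submodular and $g(\emptyset)=0$. It is also monotone: deleting $v$ from a partition either shrinks a part, or removes the nonnegative term $h(\{v\})-\tau$. Every hyperedge $X$ has $g(X)\le1-\tau$. So $g/(1-\tau)\in\Gamma\cap\ED$, and by Eq.~\eqref{eq:subw} there is a free-connex decomposition with $g(B)\le(1-\tau)w$ for all bags $B$.

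Fix a bag $B$, and let $S_1,\dots,S_c$ be a partition of $B\cap\V_+$ that attains $g(B)$. Then
\begin{align}
h(B)\le\sum_{i=1}^c h(S_i)\le w+(c-w)\tau . \label{eq:parts}
\end{align}
By the choice of $\tau$, the sum is at most $w$. Suppose that $h(B)=w$. Then the sum equals $w$, and Eq.~\eqref{eq:parts} gives $c\ge w>1$. Put $X=S_1$ and $Y=B\setminus S_1$. Both have positive value, and $w=h(B)\le h(X)+h(Y)\le\sum_ih(S_i)=w$.
\end{proof}

Independence passes to subsets.

\begin{proposition}\label{prop:additive}
If $B=X\sqcup Y$ and $h(B)=h(X)+h(Y)$, then $h(S)=h(S\cap X)+h(S\cap Y)$ for all $S\subseteq B$.
\end{proposition}
\begin{proof}
Let $A=S\cap X$. We have $h(X)=h(X|Y)\le h(A|Y)+h(X|A)$, so $h(A)\le h(A|Y)$. By submodularity, $h(A|Y)\le h(A|S\cap Y)\le h(A)$. Hence $h(A|S\cap Y)=h(A)$.
\end{proof}

\section{Algorithm for Sparse-by-Dense Matrix Multiplication}
\label{sec:sparse}

\begin{theorem}\label{thm:sparse}
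For every $\alpha\in(0,1)$ there is $\eps>0$ such that the following holds. Let $S$ be an $n\times n$ matrix given by a list of $m$ nonzero entries, and let $M$ be an $n\times B$ matrix with $n^\alpha\le B\le n^{O(1)}$. If all entries are $O(\log n)$-bit integers, then $SM$ can be computed deterministically in time
\[
O\bigl(n^{1+\alpha}B+mB\,n^{-\eps}\bigr).
\]
\end{theorem}

As in~\cite{AV26}, we recurse on a trilinear identity of constant size and treat the branches of the recursion unequally. Our identity has two kinds of products. There are few \emph{shared} products in total. There are many \emph{private} products, but each entry of the sparse matrix takes part in very few of them.

\subsection{A Family of Projections}
We first construct many linear maps such that each one recovers the points assigned to it, and sends the points assigned to all other maps into one small set. The argument uses the strict convexity of the Euclidean norm, in the manner of~\cite{Beh46,AMS12}.

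\begin{lemma}\label{lem:family}
For every integer $c\ge2$ and every $\theta\in(0,1)$, there is an integer $p\ge2$ such that the following holds for all large $\ell$. Put $\Lambda=\Z_p^\ell$ and $q=|\Lambda|^{c-1}$. There are a set $\Lambda_0\subseteq\Lambda$ with $|\Lambda_0|\le p^4|\Lambda|/\ell$, an integer $K\ge q^{1-\theta}$, and for each $s\in[K]$:
\begin{itemize}[leftmargin=*]
\item a map $\varphi_s:\Lambda^c\to\Lambda$ of the form $\varphi_s(z_1,\dots,z_c)=\sum_iP_{s,i}z_i$, where the $P_{s,i}$ are permutation matrices;
\item a set $\Lambda_s\subseteq\Lambda\setminus\Lambda_0$ of size $\lceil\frac34|\Lambda|\rceil$, and a map $x_s:\Lambda_s\to\Lambda^c$,
\end{itemize}
such that, for all $\lambda\in\Lambda_s$ and $s'\ne s$,
\begin{align}
\varphi_s(x_s(\lambda))=\lambda,\qquad \varphi_{s'}(x_s(\lambda))\in\Lambda_0. \label{eq:family}
\end{align}
\end{lemma}

\begin{proof}
Let $C=c^2+2$. Choose $p=cr$, with $r$ an integer so large that $p^{\theta/2}\ge4ce^C$. Identify $\Lambda$ with $\{0,\dots,p-1\}^\ell$. For $\lambda\in\Lambda$ and $i\in[c]$, define $y_i=\lfloor(\lambda+i-1)/c\rfloor\in\{0,\dots,r\}^\ell$, coordinate by coordinate. Then $\sum_iy_i=\lambda$ over the integers, and $\|y_i-y_j\|^2\le\ell$.

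Let $\mu$ be the mean of $\|\lambda\|^2$ over $\Lambda$, and let $\Lambda_0=\{\lambda:\|\lambda\|^2<\mu-\ell\}$. Call $\lambda$ \emph{typical} if $\bigl|\|\lambda\|^2-\mu\bigr|\le\ell$ and the orbit of each $y_i$ under coordinate permutations has size at least $(r/2)^\ell$. By Chebyshev's inequality, the first condition fails on at most a $p^4/\ell$ fraction of $\Lambda$. This also bounds $|\Lambda_0|$. There are at most $(\ell+1)^{r+1}$ orbits, and each map $\lambda\mapsto y_i$ is at most $c^\ell$-to-one. So the second condition fails on at most a $c(\ell+1)^{r+1}2^{-\ell}$ fraction. For large $\ell$, at least $7/8$ of $\Lambda$ is typical.

Choose all $P_{s,i}$ independently and uniformly, and set $x_s(\lambda)=(P_{s,i}^{-1}y_i)_{i\in[c]}$. Then $\varphi_s(x_s(\lambda))=\lambda$. Fix a typical $\lambda$ and $s'\ne s$. The vectors $z_i=P_{s',i}P_{s,i}^{-1}y_i$ are independent, and $z_i$ is uniform in the orbit of $y_i$. Suppose that $\varphi_{s'}(x_s(\lambda))=\sum_iz_i\bmod p$ lies outside $\Lambda_0$. Reducing a nonnegative vector modulo $p$ does not increase its norm, so $\|\sum_iz_i\|^2\ge\mu-\ell\ge\|\lambda\|^2-2\ell$. Since $\|z_i\|=\|y_i\|$,
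\[
\sum_{i<j}\|z_i-z_j\|^2=c\sum_i\|z_i\|^2-\Bigl\|\sum_iz_i\Bigr\|^2
=\sum_{i<j}\|y_i-y_j\|^2+\|\lambda\|^2-\Bigl\|\sum_iz_i\Bigr\|^2\le C\ell .
\]
The number of $z\in\Z^\ell$ with $\|z\|^2\le C\ell$ is at most $e^{C\ell}\bigl(\sum_{a\in\Z}e^{-a^2}\bigr)^\ell\le(2e^C)^\ell$. Conditioning on $z_1$, we see that the supposed event has probability at most
\[
\beta=(4e^C/r)^{\ell(c-1)}\le q^{-1+\theta/2}.
\]

Use $K_0=\lfloor1/(16\beta)\rfloor$ indices $s$. Call a typical $\lambda$ \emph{spoiled} for $s$ if Eq.~\eqref{eq:family} fails for some $s'\ne s$. This has probability at most $1/16$. Fix permutations for which at most $1/16$ of all pairs $(s,\lambda)$ are spoiled. For at least half of the indices $s$, at most $1/8$ of $\Lambda$ is spoiled. Keep these indices, and choose $\Lambda_s$ among the typical unspoiled points. For large $\ell$ we have $K\ge K_0/2\ge q^{1-\theta}$.
\end{proof}

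\subsection{The Trilinear Identity}

\begin{lemma}\label{lem:identity}
For all $\theta,\sigma\in(0,1)$, there are positive integers $q,K,D$ with $2D\le q^\theta$ and an identity
\begin{align}
\sum_{s\in[K]}\ \sum_{a,b\in[q]}\ \sum_{i\in[D]}g_{s,a,i}\,e_{s,a,b}\,f_{s,b,i}
=\sum_{r\in\mathcal S\sqcup\mathcal P}G_r(g)\,E_r(e)\,F_r(f), \label{eq:identity}
\end{align}
where $G_r,E_r,F_r$ are linear forms over a cyclotomic field, such that:
\begin{enumerate}[(a),leftmargin=*]
\item $|\mathcal S|$ and $|\mathcal P|$ are multiples of $K$, with $|\mathcal S|\le Kq^{1+\theta}$ and $|\mathcal P|\le Kq^{2+\theta}$;
\item each variable $e_{s,a,b}$ occurs in at most $2D$ forms $E_r$ with $r\in\mathcal S$, and in at most $\sigma D$ forms with $r\in\mathcal P$.
\end{enumerate}
\end{lemma}

The products indexed by $\mathcal S$ are the shared ones, and those indexed by $\mathcal P$ are the private ones.

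\begin{proof}
Apply Lemma~\ref{lem:family} with parameter $\theta/4$, with $c\ge1+8/\theta$, and with $\ell$ large. Then $|\Lambda|^2\le q^{\theta/4}$ and $K\ge q^{1-\theta/4}$. Put $D=|\Lambda_s|^2$, so that $D\le|\Lambda|^2\le2D$. For each $s$, identify $[D]$ with $\Lambda_s^2$.

Let $\zeta$ be a primitive $p$-th root of unity. Let $\psi_s:\Lambda\to\Lambda^c$ be the transpose of $\varphi_s$, so that $\ip{x}{\psi_s(y)}=\ip{\varphi_s(x)}{y}$. It is injective, so its image has $q$ cosets. Number them, and let $[u]_s\in[q]$ be the number of the coset of $u$. The shared products are indexed by the pairs $u,v\in\Lambda^c$:
\begin{align*}
E_{u,v}&=|\Lambda|^{-2}\sum_se_{s,[u]_s,[v]_s},\\
F_{u,v}&=\sum_s\sum_{\lambda,\lambda'\in\Lambda_s}f_{s,[v]_s,(\lambda,\lambda')}\,\zeta^{\ip{x_s(\lambda)}{u}+\ip{x_s(\lambda')}{v}},\\
G_{u,v}&=\sum_s\sum_{\lambda,\lambda'\in\Lambda_s}g_{s,[u]_s,(\lambda,\lambda')}\,\zeta^{-\ip{x_s(\lambda)}{u}-\ip{x_s(\lambda')}{v}}.
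\end{align*}
Fix $s,a,b$. The coefficient of $e_{s,a,b}$ in $\sum_{u,v}G_{u,v}E_{u,v}F_{u,v}$ is the average of $G_{u,v}F_{u,v}$ over the pairs with $[u]_s=a$ and $[v]_s=b$. Write these pairs as $u=u_0+\psi_s(y)$ and $v=v_0+\psi_s(y')$ with $y,y'\in\Lambda$, and take Fourier expansions:
\[
F_{u,v}=\sum_{\lambda,\lambda'\in\Lambda}\hat F(\lambda,\lambda')\,\zeta^{\ip{\lambda}{y}+\ip{\lambda'}{y'}},\qquad
G_{u,v}=\sum_{\lambda,\lambda'\in\Lambda}\hat G(\lambda,\lambda')\,\zeta^{-\ip{\lambda}{y}-\ip{\lambda'}{y'}}.
\]
The coefficients $\hat F$ and $\hat G$ are linear forms in $f$ and $g$. By orthogonality of characters, the average equals $\sum_{\lambda,\lambda'}\hat G(\lambda,\lambda')\hat F(\lambda,\lambda')$.

Consider the summands with index $s'\ne s$ in the definition of $F_{u,v}$. Each depends on $y$ only through a character whose frequency lies in $\varphi_s(x_{s'}(\Lambda_{s'}))\subseteq\Lambda_0$. So they contribute to $\hat F(\lambda,\lambda')$ only if $\lambda\in\Lambda_0$. In the same way, the summands with $s'\ne s$ in $G_{u,v}$ contribute to $\hat G(\lambda,\lambda')$ only if $\lambda'\in\Lambda_0$. The summands with index $s$ contribute only on $\Lambda_s^2$. There they contribute $f_{s,b,(\lambda,\lambda')}$ and $g_{s,a,(\lambda,\lambda')}$, multiplied by mutually inverse roots of unity.

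It follows that $\hat G\hat F$ vanishes outside $\Lambda_s^2\cup\Lambda_0^2$. Since $\Lambda_s$ and $\Lambda_0$ are disjoint, the average is
\[
\sum_{i\in[D]}g_{s,a,i}\,f_{s,b,i}+\sum_{\lambda,\lambda'\in\Lambda_0}\hat G(\lambda,\lambda')\hat F(\lambda,\lambda').
\]
Take as private products all $\hat G(\lambda,\lambda')\cdot(-e_{s,a,b})\cdot\hat F(\lambda,\lambda')$, over all $s,a,b$ and $\lambda,\lambda'\in\Lambda_0$. This gives Eq.~\eqref{eq:identity}.

Each $e_{s,a,b}$ occurs in $|\Lambda|^2\le2D$ shared products and in $|\Lambda_0|^2\le2Dp^8/\ell^2$ private ones. There are $Kq^2|\Lambda_0|^2$ private products, and $q^2|\Lambda|^2\le Kq^{1+\theta/2}$ shared ones. Add fewer than $K$ zero products to make $|\mathcal S|$ a multiple of $K$. For large $\ell$, all the stated bounds hold.
\end{proof}

\subsection{The Recursion}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Apply Lemma~\ref{lem:identity} with $\theta=\alpha/4$ and $\sigma=8^{-1/\theta}$. The identity is a fixed finite object. Padding by constant factors, assume that $n=q^d$ and that $D^d$ divides $B$. This is possible since $D^d\le n^\theta$. Let $J=\lceil\theta d\rceil$.

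A \emph{task} of depth $j$ asks for the product of a sparse square matrix of order $q^{d-j}$ with a dense matrix that has $B/D^j$ columns. The sparse matrix is stored as a list of entries. A position may occur several times, and its entries are then added. Every task also has a \emph{label}. We start with the input and $K-1$ zero tasks, all of depth $0$ and label $0$.

Tasks with equal depth $j<d$ and equal label $i<J$ are processed in groups of $K$. Cut the sparse matrix of the $s$-th task into $q\times q$ blocks $e_{s,a,b}$, and its dense matrix into $q\times D$ blocks $f_{s,b,\cdot}$. Comparing coefficients of the variables $g$ in Eq.~\eqref{eq:identity} expresses each output block as a fixed linear combination of the products $E_r(e)F_r(f)$. These products are tasks of depth $j+1$. They get label $i$ if $r\in\mathcal S$ and label $i+1$ if $r\in\mathcal P$. By (a), the number of tasks of each depth and label stays a multiple of $K$.

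A task of label $J$ is solved naively. In a task of depth $d$ and smaller label, we add up the list to a single scalar and multiply the one dense row by it.

\emph{Work on dense matrices.} By (a), there are at most $K2^jq^{(1+\theta)j+i}$ tasks of depth $j$ and label $i\le J$. Each has at most $q^{d-j}B$ dense input entries and as many output entries. As $2\le q^\theta$, forming and recombining these matrices costs $O(n^{1+3\theta}B)$.

\emph{Work on lists.} By (b), the lists of depth $j$ and label $i$ have total length at most
\[
m\binom ji(2D)^{j-i}(\sigma D)^i\le m(4D)^j\sigma^i .
\]
This is at most $mn^{2\theta}=O(mBn^{-2\theta})$.

\emph{Naive products.} Beyond the work already counted, the tasks of depth $j$ and label $J$ cost at most a constant times
\[
m(4D)^j\sigma^J\cdot B/D^j\le mB\cdot4^d\cdot8^{-d}=mB\,n^{-1/\log q}.
\]

There are $O(\log^2n)$ pairs $(j,i)$, so the claimed number of operations follows for any $\eps<\min(2\theta,1/\log q)$. The arithmetic is exact and takes place in a fixed number field. The recursion has depth $O(\log n)$ and uses fixed coefficients. So every number is a constant-length vector of $O(\log n)$-bit integers over a common denominator of $O(\log n)$ bits, and each operation takes constant time.
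\end{proof}

\section{Algorithm for Lookup Programs}
\label{sec:programs}
We call the positions $[L]$ of a bit string \emph{wires}.

\begin{definition}[Step]
A \emph{step} is a partial map $G:\{0,1\}^L\to\{0,1\}^L$. It \emph{rejects} the strings on which it is undefined. It \emph{carries} a set $I$ of wires to a set $I'$ if:
\begin{itemize}[leftmargin=*]
\item the output bits on $I'$ are the input bits on $I$, under a fixed bijection $I\to I'$; and
\item the other output bits, and whether $G$ rejects, depend only on the input bits outside $I$.
\end{itemize}
Such a step is given by the bijection and a table with $2^{L-|I|}$ entries.
\end{definition}

A step that carries $I$ also carries every subset of $I$. If $G$ carries $I$ to $I'$ and $G'$ carries $I'$ to $I''$, then $G'\circ G$ carries $I$ to $I''$.

\begin{theorem}\label{thm:programs}
For all $t\ge1$ and $\delta\in(0,1)$ there is $\eps\in(0,\delta)$ such that the following problem can be solved deterministically in time $O(2^{(1-\eps)L})$. The input consists of steps $G_1,\dots,G_t$, each carrying at least $\delta L$ wires, and a set $W$ of at most $(1-\delta)L$ wires. The output gives, for every $z\in\{0,1\}^W$, the number of $x\in\{0,1\}^L$ such that $(G_t\circ\dots\circ G_1)(x)$ is defined and equals $z$ on $W$.
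\end{theorem}

\begin{example}\label{ex:hyperclique}
Let the string consist of four vertices of a 3-uniform hypergraph. Four steps can check the four triples, each carrying one vertex. So counting hypercliques is a special case in which no step changes the string. For this case the speedup is due to~\cite{Fis26,ALPPW26,CIMY26}. In Example~\ref{ex:layers}, by contrast, every step overwrites half of the string.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:programs}]
We use induction on $t$, for all $\delta$ at once. Let $G_j$ carry $I_j$ to $I_j'$. If $t=1$, count the entries of the table by their output on $W\setminus I_1'$, and multiply by $2^{|I_1'\setminus W|}$. This gives all answers in time $2^{(1-\delta)L}L^{O(1)}$.

Let $t\ge2$, and let $\eps'<\delta/50$ be the saving for $t-1$ steps and parameter $\delta/50$. Put
\[
\xi=\min\Bigl(\frac{\eps'}{2t},\frac{\delta}{100}\Bigr),\qquad\kappa=\lfloor\xi L\rfloor,\qquad b=\lfloor\delta L/5\rfloor .
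\]
Then $\kappa\le b/10$ for large $L$. The greedy Gilbert--Varshamov construction gives, in time $O(2^{2b})$, a linear map $\mathsf{code}:\F_2^\kappa\to\F_2^b$ that sends every nonzero vector to a vector of weight at least $b/4$.

\paragraph{The inserted groups.}
For each $j$, choose $b$ wires $B_j\subseteq I_j$, and let $G_j$ carry them to $B_j'$. For $1\le j<t$, choose pairwise disjoint sets
\[
P_j\subseteq I_j',\qquad P_j'\subseteq I_{j+1},\qquad C_j\subseteq[L]
\]
of sizes $b,b,\kappa$ that avoid $B_j'\cup B_{j+1}$. They can be chosen one after another, since $5b\le\delta L$. Also choose sets $C_0$ and $C_t$ of $\kappa$ wires, with $C_0$ avoiding $B_1$, and $C_t$ avoiding $B_t'\cup W$.

For $1\le j<t$ and $d\in\F_2^\kappa$, let $U_{j,d}$ be the following permutation of $\{0,1\}^L$. It adds $d$ to the bits on $C_j$. For every $i$ with $\mathsf{code}(d)_i=1$, it exchanges the bits on the $i$-th wire of $P_j$ and the $i$-th wire of $P_j'$. Because the code is linear, this is an action of $\F_2^\kappa$. Each orbit has $2^\kappa$ strings, exactly one of which vanishes on $C_j$. Let $E_j$ map a string to this representative, with the wires $C_j$ deleted. Let $E_0$ and $E_t$ simply delete the wires $C_0$ and $C_t$, respectively.

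Identify a partial map with the $0/1$ matrix whose column $x$ is the unit vector of the image of $x$, or zero if $x$ is rejected. Then
\[
E_j^\top E_j=\sum_{d\in\F_2^\kappa}U_{j,d}\quad(1\le j<t),\qquad E_0^\top\mathbf 1=\mathbf 1 ,
\]
where $\mathbf 1$ is an all-ones vector. Let $\Pi$ be the restriction of strings to $W$. Since $C_t$ avoids $W$, we have $\Pi=\Pi'E_t$ for another restriction $\Pi'$. With $A_j=E_jG_jE_{j-1}^\top$ we obtain
\begin{align}
\Pi'A_t\cdots A_1\mathbf 1=\sum_{d_1,\dots,d_{t-1}\in\F_2^\kappa}\Pi\,G_t\,U_{t-1,d_{t-1}}\,G_{t-1}\cdots U_{1,d_1}\,G_1\mathbf 1 . \label{eq:aggregate}
\end{align}
The term with $d_1=\dots=d_{t-1}=0$ is the required output. We compute the left side and subtract all other terms.

\paragraph{The other terms.}
Fix a term in which some $d_j\ne0$. Put $\tilde G_i=U_{i,d_i}G_i$ for $i<t$, and $\tilde G_t=G_t$. Each $\tilde G_i$ carries $B_i$ to $B_i'$.

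At least $b/4$ wires of $P_j$ are exchanged by $U_{j,d_j}$. Since $P_j\subseteq I_j'$, the step $\tilde G_j$ carries at least $b/4$ wires into $P_j'\subseteq I_{j+1}$. The step $G_{j+1}$ carries them on. If $j+1<t$, then $U_{j+1,d_{j+1}}$ carries all wires outside $C_{j+1}$. Hence $\tilde G_{j+1}\tilde G_j$ is a single step that carries at least $b/4-\kappa\ge\delta L/50$ wires.

So the term is an instance with $t-1$ steps and parameter $\delta/50$. Its tables can be written in time $2^{(1-\delta/50)L}L^{O(1)}$, and it is solved in time $O(2^{(1-\eps')L})$. There are fewer than $2^{\kappa t}\le2^{\eps'L/2}$ such terms, so together they cost $O(2^{(1-\eps'/2)L})$.

\paragraph{The left side.}
The entry $(y,y')$ of $A_j$ counts the strings $x$ with $E_{j-1}(x)=y'$ and $E_j(G_j(x))=y$. The map $E_{j-1}$ passes the bits on $B_j$ through without using them, $G_j$ carries $B_j$ to $B_j'$, and $E_j$ passes the bits on $B_j'$ through. Therefore, after reordering wires,
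\[
A_j=S_j\otimes\mathrm{Id}_{2^b},
\]
where $S_j$ is a square matrix of order $n=2^{L-\kappa-b}\ge2^{L/2}$. Each assignment to the wires outside $B_j$ adds $1$ to at most one entry of $S_j$. So $S_j$ has $m\le2^{L-b}$ nonzeros, and they can be listed in time $2^{L-b}L^{O(1)}$.

Applying $A_j$ to a vector means multiplying $S_j$ by a matrix with $2^b$ columns. All numbers involved have $O(L)$ bits. Use Theorem~\ref{thm:sparse} with $\alpha=\xi/2$, noting that $2^b\ge n^\alpha$. For some $\eps''>0$, the product takes time
\[
O\bigl(n^{1+\xi/2}2^b+2^Ln^{-\eps''}\bigr)=O\bigl(2^{(1-\xi/2)L}+2^{(1-\eps''/2)L}\bigr).
\]
Reordering the vectors and applying $\Pi'$ take time $2^{L-\kappa}L^{O(1)}$. Every part of the computation saves a factor $2^{\Omega(L)}$, which completes the induction.
\end{proof}

\section{Algorithm for Answering Queries below the Submodular Width}
\label{sec:algo}
We now prove Theorem~\ref{thm:main}. Fix $Q$ with $w=\subw(Q)>1$, and assume without loss of generality that $\eta<1$. The algorithm has two phases. The first splits the database into parts that are each close to a polymatroid (Section~\ref{sec:partition}). The second evaluates each part by lookup programs (Section~\ref{sec:regular}). Section~\ref{sec:together} chooses the parameters.

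\subsection{Partitioning the Data}
\label{sec:partition}
The following lemma is a variant of the uniformization in~\cite{Marx13,Jaguar,Guanaco}, stopped at a threshold $w_0$ that will be slightly below $w$. An assignment \emph{satisfies} a family of tables if its projections lie in all of them.

\begin{lemma}\label{lem:partition}
Let $\nu$ be the reciprocal of a positive integer, and let $w_0>1$ be a multiple of $\nu$. In time $\tilde O(N^{w_0})$ we can compute $O(1)$ \emph{parts}. A part consists of a function $g:2^\V\to\{0,\nu,\dots,w_0\}$ and a table $R_S$ with $|R_S|\le N^{g(S)}$ for every $S$ with $g(S)<w_0$. Every assignment that satisfies the body of $Q$ satisfies some part. In each part:
\begin{enumerate}[(i),leftmargin=*]
\item $g(\emptyset)=0$, and every atom $R(X)$ has $g(X)\le1$ and $R_X\subseteq R$;
\item $g$ is monotone;
\item $\deg_{R_X}(X|Z)\le N^{g(X)-g(Z)+\nu}$ whenever $Z\subseteq X$ and $g(X)<w_0$;
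\item $g(X\cup Y)+g(X\cap Y)\le g(X)+g(Y)+\nu$ for all $X,Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Initially $g(\emptyset)=0$, and $R_\emptyset$ holds the empty tuple. For a hyperedge $X$, let $g(X)=1$ and let $R_X$ be the intersection of the relations on $X$. All other sets have value $w_0$. We run the following recursive procedure. A new table on a set is always intersected with the old one, if there is one. This preserves (i).

\begin{enumerate}[leftmargin=*]
\item If $Z\subseteq X$ and $g(Z)>g(X)$, set $R_Z=\pi_ZR_X$ and $g(Z)=g(X)$, recurse, and return.
\item Now (ii) holds. For each pair $Z\subseteq X$ with $g(X)<w_0$, call a tuple over $Z$ \emph{heavy} if it has more than $N^{g(X)-g(Z)+\nu}$ extensions in $R_X$. There are at most $N^{g(Z)-\nu}$ heavy tuples. If there are any, then $g(Z)\ge\nu$, and we recurse on a copy in which $R_Z$ is restricted to them and $g(Z)$ is lowered by $\nu$. After making all copies, delete from each $R_X$ the extensions of its heavy tuples.
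\item Now (iii) holds. If (iv) holds, output the part. Otherwise, take $X,Y$ with $g(X\cup Y)>a$, where $a=g(X)+g(Y)-g(X\cap Y)+\nu$. By monotonicity, $g(X),g(Y)<a<w_0$. By (iii), $R_X\Join R_Y$ has at most $N^a$ tuples. Set $R_{X\cup Y}$ to this join and $g(X\cup Y)=a$, and recurse.
\end{enumerate}

An assignment that satisfies the current tables survives steps 1 and 3. In step 2, it either survives the deletions or satisfies one of the copies. Every recursive call lowers $\sum_Sg(S)$ by at least $\nu$, and the branching is bounded. So there are $O(1)$ calls, each taking time $\tilde O(N^{w_0})$.
\end{proof}

\subsection{Evaluating a Regular Instance}
\label{sec:regular}
Fix $h\in\Gamma\cap\ED$. Call a set $S$ \emph{small} if $h(S)<w$, and \emph{tight} if $h(S)=w$. All hyperedges are small. Let $\delta_h$ be the least positive difference between two numbers in $\{w\}\cup\{h(S):S\subseteq\V\}$.

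\begin{definition}[Regular instance]
An \emph{$(h,\rho)$-regular instance} has a table $R_S$ for every small set $S$, such that:
\begin{enumerate}[(R1),leftmargin=*]
\item $R_X\subseteq R$ for every atom $R(X)$;
\item $\deg_{R_X}(X|Z)\le N^{h(X|Z)+\rho}$ for all small $Z\subseteq X$;
\item $\deg_{R_X}(X|Z)\le1$ for all small $Z\subseteq X$ with $h(X|Z)=0$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:regular}
There is $\eps_h\in(0,\delta_h)$, depending only on $Q,h,\eta$, such that the following holds for every fixed $\rho\in(0,1/10]$. Given an $(h,\rho)$-regular instance, we can compute in time
\[
\tilde O\bigl(N^{w-\eps_h+9\rho}+N^{\eta/2}\cdot\OUT\bigr)
\]
a set of answers to $Q$ that includes the projection to $F$ of every assignment satisfying the instance.
\end{proposition}

It is essential that $\eps_h$ does not depend on $\rho$.

\begin{proof}
Take the decomposition $(T,\chi)$ of Theorem~\ref{thm:split}. Every bag and separator is small or tight. Every tight bag is split into two small sets, $\chi(u)=X_u\sqcup Y_u$.

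The \emph{filters} of a node $u$ are the tables $R_S$ with $S\subseteq\chi(u)$ small. Let $\Sol$ be the set of assignments that satisfy the filters of all nodes. It contains every assignment that satisfies the instance. By (R1), all its elements satisfy the body of $Q$. We will output $\pi_F\Sol$.

\paragraph{Reduction to regions.}
We have $\pi_F\Sol=\ \Join_{u\in T_F}\pi_{\chi(u)}\Sol$. For the nontrivial inclusion, take a tuple of the join. For each $u\in T_F$, choose an element of $\Sol$ that agrees with it on $\chi(u)$, and use that element on the branches of $T$ that leave $T_F$ at $u$. These choices agree on all separators, so they define an element of $\Sol$.

The join is acyclic, and each of its tables has at most $\OUT$ tuples. By Yannakakis' algorithm~\cite{Yan81}, it therefore suffices to compute $\pi_{\chi(u_0)}\Sol$ for each $u_0\in T_F$. Fix $u_0$ and root $T$ there.

Delete the tree edges with small separators, and call the components \emph{regions}. The \emph{top} of a region is its node closest to $u_0$. For a top $u$, let $\Sol_u$ be the set of tuples over $\chi(u)$ that extend to an assignment satisfying all filters in the subtree of $T$ rooted at $u$. Our goal is $\Sol_{u_0}$. If $u\ne u_0$, the \emph{message} of $u$ is $\pi_S\Sol_u$, where $S$ is the small separator between $u$ and its parent. It is a subset of $R_S$.

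Process the regions from the bottom up, adding each message to the filters of the parent. When the region with top $u$ is reached, a tuple lies in $\Sol_u$ if and only if it extends to the bags of that region so as to pass all their filters.

Every filter has at most $N^{w-\delta_h+\rho}$ tuples. If $\chi(u)$ is small, the region is the single node $u$, and we obtain $\Sol_u$ from $R_{\chi(u)}$ by semijoins. In the remaining case, all bags and separators inside the region are tight, and we build a program for it.

\paragraph{Encodings.}
For small $Z\subseteq X$, a \emph{field of type $(X|Z)$} stores the position of a tuple of $R_X$ among the tuples of $R_X$ with the same projection to $Z$. If $Z=\emptyset$, we call this position the \emph{index} of the tuple. The \emph{weight} of the field is $h(X|Z)$. Its length in bits is a fixed integer between $(h(X|Z)+\rho)\log N$ and $(h(X|Z)+2\rho)\log N$. This suffices by (R2).

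Fix an integer $L$ between $(w+8\rho)\log N$ and $(w+9\rho)\log N$. Then $L\le2w\log N$. Every encoding below has at most four fields, of total weight $w$, and is padded with zeros to $L$ bits. The \emph{standard encoding} at a node $v$ consists of the indices of two tuples $x\in R_{X_v}$ and $y\in R_{Y_v}$.

Every step below \emph{keeps} some fields of positive total weight, and computes the rest of the new string from the rest of the old string. Such a step carries at least $\delta_h\log N$ wires. It rejects if the padding is nonzero, if a field that it reads is invalid, or if a tuple that it has to index is not in the relevant table. Each entry of its table is computed by a constant number of searches in sorted tables. We use three operations at a node $v$, and abbreviate $X=X_v$ and $Y=Y_v$.

\begin{itemize}[leftmargin=*]
\item \textbf{Validate.} Check the padding and the index of $x$, keeping the index of $y$. Then check the index of $y$, keeping the index of $x$. Both kept fields have positive weight by Theorem~\ref{thm:split}.

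\item \textbf{Test a filter on a small set $S\subseteq\chi(v)$.} Replace the index of $x$ by the index of $x_{S\cap X}$ and a field of type $(X|S\cap X)$, keeping the index of $y$. Do the same for $y$, keeping the two fields of $x$. Call the result the \emph{$S$-encoding}. By Proposition~\ref{prop:additive}, its fields of types $(X|S\cap X)$ and $(Y|S\cap Y)$ have total weight $w-h(S)>0$. The other two fields determine the projection of $(x,y)$ to $S$, so one step can test the filter. Two more steps restore the standard encoding.

\item \textbf{Move to a neighbor $v'$ in the region.} Put $X'=X_{v'}$, $Y'=Y_{v'}$ and $S=\chi(v)\cap\chi(v')$. Since $h(S)=w$, Proposition~\ref{prop:additive} gives $h(S\cap A)=h(A)$ for each $A\in\{X,Y,X',Y'\}$. By (R3), a tuple of $R_A$ is determined by its projection to $S\cap A$. Applying Proposition~\ref{prop:additive} to the sets $S\cap A$ shows that the matrix
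\[
\begin{pmatrix}h(X\cap X')&h(X\cap Y')\\ h(Y\cap X')&h(Y\cap Y')\end{pmatrix}
\]
has row sums $h(X),h(Y)$ and column sums $h(X'),h(Y')$. All four sums are positive. In two steps, replace the index of $x$ by the indices of $x_{X\cap X'}$ and $x_{X\cap Y'}$, and do the same for $y$. In a third step, replace the two indices of the first column by the index of the unique $x'\in R_{X'}$ that agrees with them, keeping the second column. Reject if there is no such $x'$. In a fourth step, find $y'\in R_{Y'}$ in the same way, keeping the index of $x'$.
\end{itemize}

The program validates its input at the top $u$. It then follows a fixed closed walk from $u$ through all nodes of the region, and tests all filters at each node.

\begin{claim}
The program accepts exactly the standard encodings of the tuples in $\Sol_u$, and it returns them unchanged.
\end{claim}
\begin{proof}
For adjacent nodes $v,v'$ of the region, agreement on the separator is a partial matching between $R_{X_v}\times R_{Y_v}$ and $R_{X_{v'}}\times R_{Y_{v'}}$, by (R3). A move follows this matching. The region is a tree, so an accepting run holds the same tuple at every visit to a node. These tuples agree on all separators and pass all filters. Hence the input encodes a tuple of $\Sol_u$ and is returned unchanged.

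Conversely, take an assignment to the region that passes all filters, and start from its projection to $\chi(u)$. Every table in which the program looks up a projection is a filter of the region. So the run follows the projections of this assignment and never rejects.
\end{proof}

\paragraph{Running the program.}
Let $\lambda=\min(\delta_h,\eta/2)$. Suppose first that $u\ne u_0$, and let $S$ be the separator above $u$. Append the two steps that produce the $S$-encoding. Let $W$ consist of all wires except those of the fields of types $(X_u|S\cap X_u)$ and $(Y_u|S\cap Y_u)$. The nonzero counts in Theorem~\ref{thm:programs} are then exactly the tuples of the message.

If $u=u_0$, let $W$ omit any $\lceil\lambda\log N\rceil$ wires. At most $|\Sol_{u_0}|\le\OUT$ counts are nonzero. For each of them, run the program directly on the $O(N^{\eta/2})$ strings with that restriction to $W$. This lists $\Sol_{u_0}$.

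In both cases every step carries, and $W$ omits, at least $\lambda\log N\ge\frac{\lambda}{2w}L$ wires. The number of steps is bounded in terms of $Q$ and $(T,\chi)$. Let $\eps_h<\frac{\lambda}{2w}$ be the least saving given by Theorem~\ref{thm:programs} for these numbers of steps and $\delta=\frac{\lambda}{2w}$. It does not depend on $\rho$. Writing the tables and computing the counts take time $O(2^{(1-\eps_h)L})=O(N^{w-\eps_h+9\rho})$. Since $\eps_h<\delta_h$, this also covers the work on small sets.
\end{proof}

\subsection{Combining the Two Phases}
\label{sec:together}
The saving $\eps_h$ need not vary continuously with $h$. A compactness argument shows that finitely many polymatroids are enough.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $h\in\Gamma\cap\ED$, put
\[
\rho_h=\frac{\min(\eps_h,\eta)}{4(3^k+9)} .
\]
The open balls $\{g:\|g-h\|_\infty<\rho_h/3\}$ cover the compact set $\Gamma\cap\ED$. Choose a finite subcover, with set of centers $\mathcal H$.

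For all small enough $\nu$, these finitely many balls contain every monotone edge-dominated $g:2^\V\to[0,w]$ with $g(\emptyset)=0$ that satisfies (iv) of Lemma~\ref{lem:partition}. Otherwise, a sequence of counterexamples with $\nu\to0$ would have a limit point in $\Gamma\cap\ED$ outside the open cover. Fix such a $\nu$ that is the reciprocal of an integer, with $\nu<w-1$ and $\nu\le\rho_h/3$ for all $h\in\mathcal H$. Let $w_0$ be the largest multiple of $\nu$ that is strictly below $w$. Then $1<w-\nu\le w_0<w$. Only finitely many functions $g$ can occur in Lemma~\ref{lem:partition}, and we assign to each a center of a ball that contains it. All these choices depend only on $Q$ and $\eta$.

The algorithm first applies Lemma~\ref{lem:partition}, in time $\tilde O(N^{w_0})$. Consider a part with function $g$ and center $h$, and write $\rho=\rho_h$. If $S$ is small for $h$, then $g(S)<w-\delta_h+\rho/3\le w_0$, so $R_S$ exists. Keep only these tables. They satisfy (R1) by (i). They satisfy (R2) by (iii), because $g(X)-g(Z)+\nu\le h(X|Z)+\rho$.

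To obtain (R3), consider the at most $3^k$ pairs of small sets $Z\subseteq X$ with $h(X|Z)=0$. For each pair, number the tuples of $R_X$ within each group that has a common projection to $Z$. By (R2), the numbers are at most $N^\rho$. For every choice of one number per pair, keep only the tuples that have the chosen numbers. This gives at most $N^{3^k\rho}$ regular instances, each built in time $\tilde O(N^{w-\delta_h+\rho})$. Every assignment that satisfies the part satisfies one of them.

Apply Proposition~\ref{prop:regular} to each instance, and output the union of the results with duplicates removed. Every output tuple is an answer, and every answer is output. By the choice of $\rho$, the time spent on the part is
\[
\tilde O\Bigl(N^{3^k\rho}\bigl(N^{w-\eps_h+9\rho}+N^{\eta/2}\cdot\OUT\bigr)\Bigr)
=O\bigl(N^{w-\eps_h/2}+N^\eta\cdot\OUT\bigr).
\]
There are $O(1)$ parts. The theorem follows with $\eps=\frac12\min\bigl(w-w_0,\ \min_{h\in\mathcal H}\eps_h\bigr)$.
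\end{proof}

\section{Related Work}
\label{sec:related}
The closest work is that of Abo Khamis, Hu and Suciu~\cite{AHS25}. Their plans eliminate variables by joins or by dense matrix products, and they materialize the result of every elimination. Where their width is below the submodular width, it gives an explicit saving, which we do not claim to improve. Our partitioning phase follows Marx~\cite{Marx13} and the Jaguar and Guanaco algorithms of Abo Khamis and Chen~\cite{Jaguar,Guanaco}. In particular, the use of violated submodularities to choose joins comes from Jaguar.

Fan, Koutris and Zhao~\cite{FKZ23} derived conditional lower bounds for combinatorial algorithms from clique embeddings. Our algorithms use algebraic cancellation, so those bounds do not apply to them. Bringmann and Gorbachev~\cite{BG25} proved the submodular width optimal for listing the graph patterns of width below $2$, under hypotheses that have since been refuted~\cite{AV26}; see~\cite{BG26} for the present status. Nakos, Ngo and Panayi~\cite{NNP26} list even cycles faster than the submodular-width bound. Lanzinger, Merkl and Suciu~\cite{LMS26} separate the submodular width from the entropic width. Output-sensitive listing with matrix multiplication was studied for triangles in~\cite{BPVZ14}. We know of no earlier result that improves on the submodular width for all cyclic queries.

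The recursion in Section~\ref{sec:sparse} is modeled on Alman and Vassilevska Williams~\cite{AV26}, who start from an identity of Sch\"onhage~\cite{Sch81}. As in Sch\"onhage's identity, the errors in our two factors are arranged so that only their product survives. Alman, Nogler and Vassilevska Williams~\cite{ANV27} multiply an $n\times n$ matrix with $n^{3/2}$ nonzeros by $\sqrt n$ vectors in truly subquadratic time, with an explicit exponent. We need much sparser matrices and much fewer vectors. Lemma~\ref{lem:family} provides this, drawing on the sphere constructions of Behrend~\cite{Beh46}, of Alon, Moitra and Sudakov~\cite{AMS12}, and of matching vector codes~\cite{DGY11}. Finally, Eq.~\eqref{eq:aggregate} superimposes permuted copies of a computation and subtracts the cheaper cross terms. This principle goes back to Pan's trilinear aggregation~\cite{Pan78}.

\section{Conclusion}
\label{sec:conclusion}
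Every cyclic Boolean query can be answered polynomially faster than its submodular width. The same holds for listing the answers of any query of width above $1$, as long as the output is polynomially below the width bound.

Several questions remain. We do not know whether the $\omega$-submodular width can also be beaten for every cyclic query. It would be good to remove the factor $N^\eta$ from Theorem~\ref{thm:main}, and to bound $\eps$ explicitly in terms of $Q$. Although Theorem~\ref{thm:programs} counts, our query algorithm does not, because the sets $\Sol$ of different parts may overlap. Counting, and aggregation over the tropical semiring, are left open.

\begin{thebibliography}{99}
\small
\bibitem{Jaguar} M.~Abo Khamis and H.~Chen, \emph{Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time}, arXiv:2603.13624, 2026.
\bibitem{Guanaco} M.~Abo Khamis and H.~Chen, \emph{Guanaco: A global-uniformity algorithm for near-submodular-width conjunctive query evaluation}, arXiv:2610.05440, 2026.
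\bibitem{AHS25} M.~Abo Khamis, X.~Hu, and D.~Suciu, \emph{Fast matrix multiplication meets the submodular width}, Proc. ACM Manag. Data, 2025. arXiv:2412.06189.
\bibitem{PANDA} M.~Abo Khamis, H.~Q. Ngo, and D.~Suciu, \emph{PANDA: Query evaluation in submodular width}, TheoretiCS, 2025. Preliminary version in PODS 2017.
\bibitem{ALPPW26} J.~Alman, B.~Li, N.~Pant, K.~Pratt, and R.~Williams, \emph{Finding hypercliques faster than brute force}, arXiv:2611.05082, 2026.
\bibitem{ANV27} J.~Alman, J.~Nogler, and V.~Vassilevska Williams, \emph{Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications}, arXiv:2612.46974.
\bibitem{AV26} J.~Alman and V.~Vassilevska Williams, \emph{Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs}, arXiv:2610.06783, 2026.
\bibitem{AMS12} N.~Alon, A.~Moitra, and B.~Sudakov, \emph{Nearly complete graphs decomposable into large induced matchings and their applications}, STOC, 2012.
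\bibitem{AYZ97} N.~Alon, R.~Yuster, and U.~Zwick, \emph{Finding and counting given length cycles}, Algorithmica, 17 (1997).
\bibitem{BFMY83} C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis, \emph{On the desirability of acyclic database schemes}, J. ACM, 30 (1983).
\bibitem{Beh46} F.~A. Behrend, \emph{On sets of integers which contain no three terms in arithmetical progression}, Proc. Natl. Acad. Sci. USA, 32 (1946).
\bibitem{BPVZ14} A.~Bj\"orklund, R.~Pagh, V.~Vassilevska Williams, and U.~Zwick, \emph{Listing triangles}, ICALP, 2014.
\bibitem{BG25} K.~Bringmann and E.~Gorbachev, \emph{A fine-grained classification of subquadratic patterns for subgraph listing and friends}, STOC, 2025.
\bibitem{BG26} K.~Bringmann and E.~Gorbachev, \emph{Separations between submodular-like graph widths}, arXiv:2611.17307, 2026.
\bibitem{CIMY26} T.~M. Chan, R.~Itakura, Z.~Ma, and Y.~Yu, \emph{The 3-uniform hyperclique hypothesis is false}, arXiv:2611.06813, 2026.
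\bibitem{DVV19} M.~Dalirrooyfard, T.~D. Vuong, and V.~Vassilevska Williams, \emph{Graph pattern detection: Hardness for all induced patterns and faster non-induced cycles}, STOC, 2019.
\bibitem{DGY11} Z.~Dvir, P.~Gopalan, and S.~Yekhanin, \emph{Matching vector codes}, SIAM J. Comput., 40 (2011).
\bibitem{FKZ23} A.~Z. Fan, P.~Koutris, and H.~Zhao, \emph{The fine-grained complexity of Boolean conjunctive queries and sum-product problems}, ICALP, 2023.
\bibitem{Fis26} N.~Fischer, \emph{The hyperclique hypothesis is false}, arXiv:2611.03880, 2026.
\bibitem{LMS26} M.~Lanzinger, T.~C. Merkl, and D.~Suciu, \emph{Separating notions of graph width: the adaptive, normal, linear, entropic, and submodular width}, arXiv:2609.40018, 2026.
\bibitem{Marx13} D.~Marx, \emph{Tractable hypergraph properties for constraint satisfaction and conjunctive queries}, J. ACM, 60 (2013).
\bibitem{NNP26} V.~Nakos, H.~Q. Ngo, and A.~Panayi, \emph{Listing even cycles faster than the submodular-width barrier}, arXiv:2605.30564, 2026.
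\bibitem{OAI26} OpenAI, \emph{An upper bound of 9/4 for the matrix multiplication exponent}, preprint, github.com/openai/math, 2026.
\bibitem{Pan78} V.~Ya. Pan, \emph{Strassen's algorithm is not optimal: Trilinear technique of aggregating, uniting and canceling for constructing fast algorithms for matrix operations}, FOCS, 1978.
\bibitem{Sch81} A.~Sch\"onhage, \emph{Partial and total matrix multiplication}, SIAM J. Comput., 10 (1981).
\bibitem{Sch03} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.
\bibitem{Yan81} M.~Yannakakis, \emph{Algorithms for acyclic database schemes}, VLDB, 1981.
\bibitem{YZ04} R.~Yuster and U.~Zwick, \emph{Detecting short directed cycles using rectangular matrix multiplication and dynamic programming}, SODA, 2004.
\end{thebibliography}

\appendix
\section{Missing Details from Section~\ref{sec:intro}}
\label{app:lw}
The Loomis--Whitney query $Q_k$ has $k$ variables and one atom on each set of $k-1$ variables.

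\begin{proposition}
For $k\ge4$ and every $\omega\in[2,3]$, we have $\osubw(Q_k)=\subw(Q_k)=\frac k{k-1}$.
\end{proposition}
\begin{proof}
Weight $\frac1{k-1}$ on every hyperedge is a fractional edge cover, so $\osubw(Q_k)\le\subw(Q_k)\le\frac k{k-1}$. For the lower bound, take $h(S)=|S|/(k-1)$. By the definition in~\cite{AHS25}, it suffices to show that eliminating any nonempty set $X$ first costs at least $h(\V)$.

At least three hyperedges meet $X$, and any two of them cover $\V$. So elimination by a join costs $h(\V)$. Elimination by a matrix product covers the hyperedges that meet $X$ by two families, and chooses a set $G$ of group-by variables disjoint from $X$. If $A$ is the union of either family, the cost is at least $h(A\setminus(X\cup G)\,|\,G)+h(X|G)+h(G)$. One of the families has at least two hyperedges. For it $A=\V$, and the expression equals $h(\V)$.
\end{proof}

By Theorem~\ref{thm:boolean}, the $\omega$-submodular width is therefore not the optimal exponent of these queries, even if $\omega=2$.

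\end{document}
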